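# Proper optimal elements for continuous variable partial orderings

Claude

*Autonomous unpublished manuscript*

**Abstract**

A variable ordering structure attaches a closed pointed convex cone to each point of a normed space. We ask what becomes of the optimality notions when the cones vary continuously on the whole space and the domination relation is transitive. In finite dimensions every nondominated element is then minimal, while this can fail in Banach spaces. If one cone has interior points, the union of all cones is a pointed convex cone, and the Benson properly nondominated elements of any set lie between its properly and its weakly efficient elements for this constant cone. They are then dense among the nondominated elements of every line segment only if the ordering is constant. As a substitute we study uniformly nondominated elements. These are dense among the nondominated elements of every compact set if the cones have bounded bases and either all have interior points or vary Hölder continuously with an exponent above 1/2. For each exponent below 1/2 we give a finite-dimensional counterexample.

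**Key Words:** vector optimization, variable ordering structure, transitivity, proper efficiency, density

**Mathematics subject classifications:** 90C29, 90C48, 06F30

## 1 Introduction

When preferences depend on the objective values already reached, the ordering cone of a vector optimization problem is replaced by a map $\mathcal D$ which assigns a cone $\mathcal D(y)$ to each point $y$. Following Yu [17], $y$ dominates the other points of $y+\mathcal D(y)$. This leads to the nondominated elements of a set. Comparing all competitors by the cone of the candidate leads instead to the minimal elements [6].

Proper versions of both notions, in the senses of Henig, Benson and Borwein, were introduced by Eichfelder and Kasimbeyli [10] and compared by Eichfelder and Gerlach [9]. The diagram of implications in [9, Figure 1] has one column for each notion and no arrow between the columns. Moreover, [9, Example 3.9] exhibits a polyhedron with an element which is properly nondominated in the sense of Henig but not in those of Benson or Borwein. It is pointed out there that the domination relation of this example is a partial ordering. The ordering map, however, is discontinuous.

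This suggests the question treated here: *what do these optimality notions mean if domination is a partial ordering and the ordering map is continuous?* Transitivity is known to say that $\mathcal D(y+d)\subseteq\mathcal D(y)$ for $d\in\mathcal D(y)$, see [6, 8]. It makes no statement on the cones at the points $y-d$. For maps defined on the whole space we obtain the following answers.

- In finite dimensions $\mathcal D(y)\subseteq\mathcal D(y-d)$ holds as well, so nondominated elements are minimal. In infinite dimensions this requires a further assumption, such as solid cones.
- If one cone is solid, then $E=\bigcup_y\mathcal D(y)$ is a pointed convex cone. Benson proper nondominance then lies between proper and weak efficiency for $E$. The phenomenon of [9, Example 3.9] occurs on a line segment for *every* nonconstant map of this kind.
- A uniform version of Henig's notion satisfies a density theorem on compact sets, for cones with bounded bases. For solid cones continuity suffices. Otherwise the critical Hölder exponent of $\mathcal D$ is $1/2$.

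Density theorems go back to Arrow, Barankin and Blackwell [1]. For nonconvex sets and a constant cone we refer to [13, 4] and to the recent paper [11], where weakly compact sets are admitted. Known rigidity results for cone-valued maps start from other hypotheses, such as convexity of the map [7]. Ray-valued partial orderings are closely related to fibrations by oriented lines, and for skew fibrations of $\mathbb R^3$ the set of directions is known to be convex [16, 12]. This is the nearest analogue of our result on $E$ that we know.

Section 2 contains definitions and auxiliary results. Section 3 describes the structure of continuous partial orderings, and Section 4 draws the consequences for proper optimality. Section 5 is devoted to scalarization and density.

## 2 Preliminaries

Let $(Y,\|\cdot\|)$ be a real normed space, with closed balls $B(y,r)$. Throughout, $\mathcal D\colon Y\to2^Y$ has nontrivial closed pointed convex cones as values, and
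$$x\le y\quad:\Leftrightarrow\quad y-x\in\mathcal D(x).$$
We write $K^*$ for the dual cone of a cone $K$, $K^\#$ for the set of functionals in $Y^*$ that are positive on $K\setminus\{0\}$, and $T(\Omega,y)$ for the contingent cone. A cone is *solid* if it has interior points. It has a *bounded base* if some $\ell\in Y^*$ satisfies $\ell(k)\ge\|k\|$ on it. In finite dimensions every closed pointed convex cone has a bounded base.

**Definition 2.1.** *Let $\bar y\in A\subseteq Y$ and $M:=\bigcup_{a\in A}(a+\mathcal D(a))$.*

*(a) $\bar y$ is* nondominated *in $A$ if no $y\in A\setminus\{\bar y\}$ satisfies $y\le\bar y$. It is* minimal *in $A$ if $(A-\bar y)\cap(-\mathcal D(\bar y))=\{0\}$.*

*(b) $\bar y\in\mathrm{ndBe}(A,\mathcal D)$ if $\bar y$ is nondominated in $\bar y+\mathrm{cl}\,\mathrm{cone}(M-\bar y)$, and $\bar y\in\mathrm{ndBo}(A,\mathcal D)$ if it is nondominated in $\bar y+T(M,\bar y)$.*

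*(c) $\bar y\in\mathrm{ndGHe}(A,\mathcal D)$ if $\bar y$ is nondominated in $A$ for some map $\mathcal K$ whose values are convex cones with $\mathcal D(y)\setminus\{0\}\subseteq\mathrm{int}\,\mathcal K(y)$.*

*(d) For a convex cone $K$, $\bar y$ is* efficient *if $(A-\bar y)\cap(-K)=\{0\}$,* weakly efficient *if $(A-\bar y)\cap(-\mathrm{int}\,K)=\emptyset$, and* properly efficient *if $\mathrm{cl}\,\mathrm{cone}(A+K-\bar y)\cap(-K)=\{0\}$. We write $\bar y\in\mathrm{mBe}(A,\mathcal D)$ if $\bar y$ is properly efficient for $K=\mathcal D(\bar y)$.*

These are the notions of Benson, Borwein and Henig as used in [9]. We have $\mathrm{ndBe}\subseteq\mathrm{ndBo}$, and the elements of $\mathrm{ndBo}$ are nondominated [9, Lemma 3.3, Theorem 3.8]. The proof of [9, Theorem 3.8(ii)] uses only that $\bar y$ is nondominated. Hence, in finite dimensions, $\mathrm{ndGHe}(A,\mathcal D)$ is the set of *all* nondominated elements.

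Cones are compared by the excess
$$\mathrm{ex}(K,K'):=\sup\{\mathrm{dist}(k,K')\mid k\in K,\ \|k\|\le1\},$$
and we abbreviate $\mathrm{ex}(x,y):=\mathrm{ex}(\mathcal D(x),\mathcal D(y))$. Approximating $v$ by elements of $K$ gives
$$\mathrm{dist}(v,K')\le\mathrm{dist}(v,K)+\mathrm{ex}(K,K')\big(\|v\|+\mathrm{dist}(v,K)\big).$$
It follows that
$$\mathrm{dist}(v,K')\le\mathrm{dist}(v,K)+2\,\mathrm{ex}(K,K')\|v\|,\tag{1}$$
$$1+\mathrm{ex}(x,z)\le(1+\mathrm{ex}(x,y))(1+\mathrm{ex}(y,z)).\tag{2}$$

**Definition 2.2.** *$\mathcal D$ is a* continuous partial ordering *if $\le$ is transitive and, for every $y$, $\mathrm{ex}(x,y)+\mathrm{ex}(y,x)\to0$ as $x\to y$. We consider two further conditions.*

*(S) All cones $\mathcal D(y)$ are solid.*

*(H) Each point has a neighborhood $W$ such that for every $\kappa>0$ there is $r>0$ with $\mathrm{ex}(x,y)\le\kappa\sqrt{\|x-y\|}$ for all $x,y\in W$ with $\|x-y\|\le r$.*

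We call $\mathcal D$ *locally Hölder with exponent $\theta$* if locally $\mathrm{ex}(x,y)\le C\|x-y\|^\theta$. For $\theta>1/2$ this implies (H). By (1), continuity makes $(v,y)\mapsto\mathrm{dist}(v,\mathcal D(y))$ continuous, so that the relation $\le$ is closed.

Transitivity is equivalent to the implication
$$x\le y\quad\Rightarrow\quad\mathcal D(y)\subseteq\mathcal D(x),\tag{3}$$
cf. [8, Lemma 2.1]. Indeed, if $\le$ is transitive, $x\le y$ and $d\in\mathcal D(y)$, then $d+(y-x)/t\in\mathcal D(x)$ for all $t>0$, and $\mathcal D(x)$ is closed. The converse follows from convexity. Antisymmetry follows from (3) and pointedness.

**Lemma 2.3.** *Let $\mathcal D$ be a continuous partial ordering with (H). Every point is the center of a closed ball $U$ with the following property. For each $\kappa>0$ there is $r>0$ such that all $y\in U$ and $x\in Y$ with $\mathrm{dist}(y-x,\mathcal D(x))<r$ satisfy*
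$$\mathrm{ex}(y,x)^2\le\kappa^2\,\mathrm{dist}(y-x,\mathcal D(x)).\tag{4}$$

*Proof.* Choose $U$ and $r_0>0$ with $U+B(0,r_0)\subseteq W$, and take $r\le r_0$ as in (H). If $z\in x+\mathcal D(x)$ and $\|y-z\|\le r$, then (3) gives $\mathrm{ex}(y,x)\le\mathrm{ex}(y,z)\le\kappa\sqrt{\|y-z\|}$. Take the infimum over $z$. □

We also need the following standard fact.

**Lemma 2.4.** *Let $\bar y\in A$, let $A$ lie in a finite-dimensional subspace, and let $K$ be a closed pointed convex cone. The following are equivalent:*

*(i) $\mathrm{cl}\,\mathrm{cone}(A-\bar y)\cap(-K)=\{0\}$.*

*(ii) For some $c>0$, $\mathrm{dist}(\bar y-y,K)\ge c\|\bar y-y\|$ for all $y\in A$.*

*(iii) $\bar y$ is properly efficient for $K$.*

*Proof.* Compactness of the unit sphere gives (i)⇒(ii), and (iii)⇒(i) is clear. Assume (ii), and let $p_n+k_n\to-k$ with $p_n\in\mathrm{cone}(A-\bar y)$ and $k_n,k\in K$. Then $c\|p_n\|\le\|p_n+k_n+k\|\to0$. Thus $-k\in K$ and $k=0$. □

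## 3 Continuous partial orderings

Our first result reverses the direction in (3).

**Theorem 3.1.** *Let $\mathcal D$ be a continuous partial ordering and $y\in Y$. Assume that (a) $\dim Y<\infty$, or (b) $\mathcal D(y)$ is solid, or (c) condition (H) holds. Then*
$$y-d\le y\quad\text{and}\quad\mathcal D(y)\subseteq\mathcal D(y-d)\qquad\text{for all }d\in\mathcal D(y).$$

*Proof.* By (3) it suffices to prove $y-d\le y$.

(a) We may use a Euclidean norm. Let $v(z)$ be the point of $\mathcal D(z)$ nearest to $d$. Then $\|v(z)\|\le\|d\|$. The map $v$ is continuous, because for $z_n\to z$ every cluster point of $v(z_n)$ is a point of $\mathcal D(z)$ nearest to $d$.

By Brouwer's theorem, $z\mapsto y-v(z)$ has a fixed point $z\in B(y,\|d\|)$. Then $z\le y$, and (3) gives $d\in\mathcal D(y)\subseteq\mathcal D(z)$. Hence $v(z)=d$ and $z=y-d$.

For (b) and (c) consider the closed set $I:=\{t\ge0\mid d\in\mathcal D(y-td)\}$, which contains $0$. If every $t\in I$ has a right neighborhood in $I$, then $I=[0,\infty)$ and the assertion follows.

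(b) As $\le$ is closed, we may assume $B(d,\rho)\subseteq\mathcal D(y)$ for some $\rho>0$. Let $t\in I$ and $x:=y-td$. Then $x\le y$, so $B(d,\rho)\subseteq\mathcal D(x)$.

If $d\notin\mathcal D(z)$, there is $\ell\in\mathcal D(z)^*$ of norm one with $\ell(d)<0$. Some point of $B(d,\rho)$ then has distance at least $\rho$ from $\mathcal D(z)$, whence $\mathrm{ex}(x,z)\ge\rho/(\|d\|+\rho)$. This is impossible for $z$ near $x$.

(c) We may assume $\|d\|=1$. It suffices to show that $d\in\mathcal D(x)$ implies $d\in\mathcal D(x-td)$ for small $t>0$. Let $U$ be the ball around $x$ from Lemma 2.3, and let $0<t\le1/5$ with $B(x,2t)\subseteq U$. Fix $\kappa\in(0,1]$ with its number $r$, and put $h:=t/N$ with $N\in\mathbb N$ so large that $2h<r$.

Let $z\in U$, $k\in\mathcal D(z)$ with $\|k\|\le2$, and $z':=z-hk$. Then
$$\mathrm{dist}(z-z',\mathcal D(z'))\le2h\,\mathrm{ex}(z,z')<r,$$
and (4) yields $\mathrm{ex}(z,z')\le2\kappa^2h$. So there is $k'\in\mathcal D(z')$ with $\|k'-k\|\le5\kappa^2h$.

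Starting from $(x,d)$, repeat the step $(z,k)\mapsto(z',k')$ $N$ times. All vectors stay within $5\kappa^2t\le1$ of $d$, so all points stay in $U$. We arrive at $k_N\in\mathcal D(z_N)$ with
$$\|k_N-d\|\le5\kappa^2t,\qquad\|z_N-(x-td)\|\le5\kappa^2t^2.$$
Letting $\kappa\to0$ gives $d\in\mathcal D(x-td)$. □

This connects the two columns of [9, Figure 1].

**Corollary 3.2.** *Let $\mathcal D$ be a continuous partial ordering and $A\subseteq Y$.*

*(i) If $\dim Y<\infty$, or (S) or (H) holds, then every nondominated element of $A$ is minimal.*

*(ii) If $\dim Y<\infty$, then $\mathrm{ndBe}(A,\mathcal D)\subseteq\mathrm{mBe}(A,\mathcal D)$.*

*Proof.* (i) is immediate from Theorem 3.1. For (ii), apply (i) to the set $\bar y+\mathrm{cl}\,\mathrm{cone}(M-\bar y)$ and use Lemma 2.4. □

The conclusion of (i) was known under the assumption $\mathcal D(\bar y)\subseteq\mathcal D(y)$ for all $y\in A$, see [6, Remark 2.1]. No inclusion between the cones at incomparable points is assumed here.

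Next we consider the *envelope*
$$E:=\bigcup_{y\in Y}\mathcal D(y).$$

**Theorem 3.3.** *Let $\mathcal D$ be a continuous partial ordering, and let $d_0\in\mathrm{int}\,\mathcal D(y_0)$ for some $y_0\in Y$. Then the following holds:*

*(i) For every bounded set $A$ and all large $t$, we have $y_0-td_0\le y$ for all $y\in A$.*

*(ii) $E$ is the union of the increasing family $\mathcal D(y_0-td_0)$, $t\ge0$. In particular, $E$ is a pointed convex cone, and some $\bar\ell\ne0$ belongs to all dual cones $\mathcal D(y)^*$.*

*(iii) For all $y\in Y$ and $d\in\mathrm{int}\,E$, we have $y-td\le y$ for all large $t$.*

*Proof.* (i) For large $t$ and all $y\in A$, Theorem 3.1(b) gives $y-y_0+td_0\in\mathcal D(y_0)\subseteq\mathcal D(y_0-td_0)$.

(ii) Since $d_0\in\mathcal D(y_0-td_0)$, we have $y_0-td_0\le y_0-sd_0$ for $t\ge s\ge0$. By (3) the family is increasing, and by (i) and (3) its union is $E$. An increasing union of pointed convex cones is pointed and convex. Separating $0$ from $\mathrm{int}\,E$ gives $\bar\ell$.

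(iii) The set $\bigcup_{t\ge0}\mathrm{int}\,\mathcal D(y_0-td_0)$ is open, convex and dense in $E$, so it equals $\mathrm{int}\,E$. Hence $d\in\mathrm{int}\,\mathcal D(z)$ for some $z$. For large $t$ we have $k:=z-y+td\in\mathcal D(z)$. Theorem 3.1(b) gives $d\in\mathcal D(z)\subseteq\mathcal D(z-k)=\mathcal D(y-td)$. □

The linear scalarization in [6, Theorem 3.2] requires a functional in $\bigcap_{y\in A}\mathcal D(y)^\#$. By (i) and (3), such a functional exists automatically in the situation of Theorem 3.3 if $A$ is bounded and $\dim Y<\infty$.

**Remark 3.4.** A solid cone is needed in Theorem 3.3: for $\mathcal D(y)=\mathbb R_+(\cos y_3,\sin y_3,0)$ on $\mathbb R^3$ the envelope is a plane. It also matters that $\mathcal D$ is defined on all of $Y$. Outside a closed Euclidean ball $B$, the solid cones $\mathrm{cone}(y-B)$ vary continuously and satisfy (3), but they cover the space.

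The following example shows that continuity alone does not suffice in Theorem 3.1 and Corollary 3.2(i).

**Example 3.5.** Let $P(t):=\max\{-1,\min\{1,t\}\}$ and $g_s(t):=t+sP(t)$. For $\sigma>0$ the map $C_\sigma:=g_{-\sigma}\circ g_\sigma^{-1}$ is 1-Lipschitz on $\mathbb R$. On $[-1,1]$ it is multiplication by $q:=(1-\sigma)/(1+\sigma)$. With $\delta:=1-|q|>0$ we thus have
$$|C_\sigma(z)|\le|z|-\delta\min\{|z|,1\}.$$

Each null sequence $w=(w_n)_{n\ge0}$ defines an affine map $\Lambda_w\colon\mathbb R\to c_0$ by
$$\Lambda_w(s)_n:=g_{-s}(w_n)-g_s(w_{n-1}),\qquad n\ge1.$$
Its velocity is $(-P(w_n)-P(w_{n-1}))_{n\ge1}$. For $s\neq0$, $\sigma:=|s|$ and $z_n:=g_\sigma(w_n)$, the equation $\Lambda_w(s)=x\in c_0$ reads
$$z_n=x_n+C_\sigma(z_{n-1})\quad\text{if }s<0,\qquad z_{n-1}=C_\sigma(z_n)-x_n\quad\text{if }s>0.$$

For $s<0$ we require $w_0=0$, which determines $z$. This sequence is null. Indeed, let $0<\eta\le1$. Once $|x_n|\le\delta\eta/2$ holds from some index on, $|z_n|$ falls by at least $\delta\eta/2$ per step until it is at most $\eta$, and then it stays so.

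For $s>0$ we allow any $w_0$. There is at most one null solution, since $C_\sigma$ is 1-Lipschitz. One is obtained by putting $z_{n-1}=-\sum_{j\ge0}q^jx_{n+j}$ for large $n$ and continuing backwards.

In both cases $w$ depends continuously on $(s,x)$, because for all nearby data the recursion is linear beyond a common index. Let $u(s,x)$ be the velocity of the line $\Lambda_w$ so found, and put $u(0,x):=0$. Then $\|u\|\le2$ and $u$ is continuous for $s\ne0$. Every $w$ admitted at time $s$ is also admitted later, so
$$u(s+t,x+tu(s,x))=u(s,x)\qquad\text{for }t\ge0,\ s\neq0,\ s+t\ne0.$$

On $Y:=\mathbb R\times L^1([0,1];c_0)$ define
$$V(s,x)(b):=u(s-b,x(b)),\qquad\mathcal D(s,x):=\mathbb R_+(1,V(s,x)).$$
By dominated convergence $V$ is continuous. Since $\mathcal D$ is constant along its own rays, it is a continuous partial ordering.

The sequence $w=(1,0,0,\dots)$ has velocity $-e_1$. No null sequence with $w_0=0$ has this velocity, as it would satisfy $P(w_n)=(-1)^{n+1}$ for $n\geq1$. Put $y:=(1,x)$ with $x(b):=\Lambda_w(1-b)$, and $d:=(1,V(y))$. Then $V(y)=-e_1$ almost everywhere, while $V(y-d)(b)\ne-e_1$ for all $b>0$. So $y$ is nondominated but not minimal in $\{y,y-d\}$.

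## 4 Proper optimality

Proper nondominance in the senses of Benson and Borwein is tested on a whole cone of competitors. By Theorem 3.3(iii), the distant competitors make the variable cones act like the constant cone $E$.

**Theorem 4.1.** *Let $\mathcal D$ be a continuous partial ordering with at least one solid value, and let $\bar y\in A\subseteq Y$. Then the following holds:*

*(i) If $\bar y\in\mathrm{ndBe}(A,\mathcal D)$, or if $\bar y\in\mathrm{ndBo}(A,\mathcal D)$ and $A$ is starshaped w.r.t. $\bar y$, then $\bar y$ is weakly efficient for $E$.*

*(ii) If $\bar y$ is properly efficient for $E$, then $\bar y\in\mathrm{ndBe}(A,\mathcal D)$.*

*(iii) If $E\setminus\{0\}$ is open, then $\mathrm{ndBe}(A,\mathcal D)$ is the set of efficient elements of $A$ for $E$. If in addition $A$ is convex, then*
$$\mathrm{ndBe}(A,\mathcal D)=\mathrm{ndBo}(A,\mathcal D)=\bigcup_{\ell\in E^\#}\operatorname*{argmin}_{y\in A}\ell(y).$$

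*Proof.* (i) Suppose $\bar y-d\in A$ with $d\in\mathrm{int}\,E$. For all $t>0$ we have $-td\in\mathrm{cone}(M-\bar y)$, and in the starshaped case also $-td\in T(M,\bar y)$. But $\bar y-td\le\bar y$ for large $t$ by Theorem 3.3(iii), a contradiction.

(ii) This follows from $M\subseteq A+E$ and $\mathcal D(y)\subseteq E$ for all $y$.

(iii) Here efficiency and weak efficiency coincide. If $\bar y$ is efficient, then $A+E-\bar y$ misses the open set $-\mathrm{int}\,E$, and so does the closed cone it generates. Thus $\bar y$ is properly efficient, and (i) and (ii) give the first claim. For convex $A$, separating $A-\bar y$ from $-\mathrm{int}\,E$ yields a functional in $E^*\setminus\{0\}=E^\#$ which is minimized on $A$ at $\bar y$. Conversely, every such minimizer is efficient. □

For convex $A$ in the situation of (iii), the sufficient condition of [9, Theorem 4.4(iii)], which uses one linear functional for all cones, is therefore also necessary.

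Classically, efficient points of linear problems are properly efficient [14]. The next theorem shows that, in our setting, no genuinely variable ordering retains this property.

**Theorem 4.2.** *Let $\mathcal D$ be a continuous partial ordering with at least one solid value. The following are equivalent:*

*(i) $\mathcal D$ is constant.*

*(ii) For every line segment $A$, all nondominated elements belong to $\mathrm{ndBe}(A,\mathcal D)$.*

*(iii) For every line segment $A$, all nondominated elements belong to $\mathrm{cl}\,\mathrm{ndBo}(A,\mathcal D)$.*

*If $\mathcal D$ is not constant, there is a nondegenerate segment $A$ all of whose points are nondominated and lie in $\mathrm{mBe}(A,\mathcal D)$, while at most one lies in $\mathrm{ndBo}(A,\mathcal D)$.*

*Proof.* For a segment $A$ the set $\mathrm{cone}(A-\bar y)$ is closed, so Lemma 2.4 gives (i)⇒(ii). The implication (ii)⇒(iii) is clear. It remains to prove the last statement.

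If $\mathcal D$ is not constant, then $\mathcal D(y)\ne\mathrm{cl}\,E$ for some $y$. Hence there is $d\in\mathrm{int}\,E\setminus\mathcal D(y)$, and $-d\notin E$ because $E$ is pointed. For small $\eta>0$ we have $\pm d\notin\mathcal D(z)$ for all $z\in A:=[y,y+\eta d]$. So all points of $A$ are nondominated, and they lie in $\mathrm{mBe}(A,\mathcal D)$ by Lemma 2.4. Only $y$ is weakly efficient for $E$, and Theorem 4.1(i) applies. □

**Example 4.3.** On $\mathbb R^2$ consider
$$\mathcal D_1(y):=\{d\mid d_1\ge\exp(y_1)|d_2|\},\qquad\mathcal D_2(y):=\{d\mid d_1\ge0,\ d_1+\exp(y_1)d_2\ge0\}.$$
Both maps are locally Lipschitz, have solid values and satisfy (3).

The envelope of $\mathcal D_1$ is $\{d\mid d_1>0\}\cup\{0\}$. Hence, for every set $A$, $\mathrm{ndBe}(A,\mathcal D_1)$ consists exactly of the minimizers of the first coordinate on $A$.

The envelope of $\mathcal D_2$ is the lexicographic cone. For the unit disc $A$, Theorem 4.1(i) leaves only the candidate $\bar y=(-1,0)$. It is dominated by $(-1,-1)\in\bar y+T(A,\bar y)$. So $\mathrm{ndBo}(A,\mathcal D_2)=\mathrm{ndBe}(A,\mathcal D_2)=\emptyset$.

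Figure 1 summarizes the relations.

$$\begin{array}{ccccc}
&&\text{properly efficient for }E&&\\
&&\Downarrow&&\\
&&\bar y\in\mathrm{ndBe}(A,\mathcal D)&\Rightarrow&\text{weakly efficient for }E\\
&&\Downarrow&&\\
&&\text{nondominated and in }\mathrm{mBe}(A,\mathcal D)&&\\
&&\Downarrow&&\\
\bar y\in\mathrm{ndGHe}(A,\mathcal D)&\Leftrightarrow&\text{nondominated}&\Rightarrow&\text{minimal}
\end{array}$$

*Figure 1: Implications for a continuous partial ordering of $\mathbb R^n$ with a solid value.*

## 5 Scalarization and density results

In the setting of Figure 1, Henig's notion discards no nondominated element, while those of Benson and Borwein may discard all of them. We now require Henig's enlargement of the cones to be uniform.

### 5.1 Uniformly nondominated elements

**Definition 5.1.** *An element $\bar y\in A$ is* uniformly nondominated *if there is $c>0$ with*
$$\mathrm{dist}(\bar y-y,\mathcal D(y))\ge c\|\bar y-y\|\qquad\text{for all }y\in A.$$

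For a constant cone this is a condition of the type used for super efficiency [4]. It describes the sharp minimizers of the functionals $\varphi_{\bar y}(y)=\ell(y)(y-\bar y)$ introduced in [9].

**Lemma 5.2.** *Let $\bar y\in A$.*

*(i) $\bar y$ is uniformly nondominated if and only if there are $c>0$ and $\ell\colon Y\to Y^*$ such that $\ell(y)\in\mathcal D(y)^*$, $\|\ell(y)\|_*\le1$ and $\varphi_{\bar y}(y)\ge c\|y-\bar y\|$ for all $y\in A$.*

*(ii) Let $\mathcal D$ be a continuous partial ordering, $\dim Y<\infty$ and $A$ compact. Then $\bar y$ is uniformly nondominated if and only if it is nondominated and lies in $\mathrm{mBe}(A,\mathcal D)$.*

*Proof.* (i) follows from the formula $\mathrm{dist}(v,K)=\max\{-\ell(v)\mid\ell\in K^*,\ \|\ell\|_*\le1\}$.

(ii) On either side $\bar y$ is nondominated, hence minimal by Corollary 3.2. Therefore the quotients
$$\frac{\mathrm{dist}(\bar y-y,\mathcal D(y))}{\|\bar y-y\|}\qquad\text{and}\qquad\frac{\mathrm{dist}(\bar y-y,\mathcal D(\bar y))}{\|\bar y-y\|}$$
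are positive and continuous on $A\setminus\{\bar y\}$. By (1) their difference tends to $0$ as $y\to\bar y$. So one is bounded away from $0$ if and only if the other is. Now apply Lemma 2.4. □

For $\varepsilon>0$ write $x\prec_\varepsilon y$ if $\mathrm{dist}(y-x,\mathcal D(x))<\varepsilon\|y-x\|$. An *$\varepsilon$-chain* is a sequence $x_0\prec_\varepsilon\dots\prec_\varepsilon x_m$ with $m\ge0$, and its length is $\sum_i\|x_{i+1}-x_i\|$. Enlarging the cones in this way is familiar from the theory of cone fields [3]. The difficulty is that $\prec_\varepsilon$ is not transitive, so errors may accumulate along a chain.

**Lemma 5.3.** *Let $\mathcal D$ be a continuous partial ordering with (S) or (H). Every point is the center of a closed ball $U$ with the following property. If $\varepsilon_n\to0$, $x^n\to x$, $y^n\to y$, and there are $\varepsilon_n$-chains in $U$ from $x^n$ to $y^n$ whose lengths are bounded by some $L>0$, then $x\le y$.*

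*Proof.* Assume (S), and let $U$ be any ball. Take $d\in\mathrm{int}\,\mathcal D(x)$ and put $z:=x-d$ and $K:=\mathcal D(z)$. By Theorem 3.1, $d\in\mathrm{int}\,K$. So there is $\rho>0$ such that $B(x^n-z,\rho)\subseteq K$ and $\varepsilon_nL<\rho$ for large $n$.

Let $x_0,\dots,x_m$ be the $n$-th chain. If $x_0,\dots,x_{j-1}\in z+K$, then their cones lie in $K$ by (3). Hence $\mathrm{dist}(x_j-x_0,K)\le\varepsilon_nL<\rho$, and so $x_j\in z+K$. By induction $z\le y^n$. Thus $x-d\le y$, and $d\to0$ gives $x\le y$.

Assume (H), and take $U$ from Lemma 2.3. Fix $\kappa>0$ with its number $r$, and fix $0<h<\min\{r,L\}$. Consider an $\varepsilon$-chain $x_0,\dots,x_m$ in $U$ of length at most $L$, where $\varepsilon L<r$. For $i\le j$ let $l_{ij}$ be the length of the portion from $x_i$ to $x_j$, and put $g_{ij}:=\max_{i\le k\le j}\mathrm{ex}(x_k,x_i)$. Applying (1) to each step and summing gives
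$$\mathrm{dist}(x_k-x_i,\mathcal D(x_i))\le(\varepsilon+2g_{ij})\,l_{ij}\qquad\text{for }i\le k\le j.\tag{5}$$

If $l_{ij}\le h$, the left side is at most $h<r$. Then (4) gives $g_{ij}^2\le\kappa^2(\varepsilon+2g_{ij})h$, and hence
$$g_{ij}\le2\kappa^2h+\kappa\sqrt{\varepsilon L}.$$
For a single step of any length, (4) gives $\mathrm{ex}(x_{k+1},x_k)\le\kappa\sqrt{\varepsilon L}$.

Cut an initial part of the chain greedily into maximal portions of length at most $h$, separated by single steps. A portion together with the following step is longer than $h$, so there are at most $L/h+1\le2L/h$ portions. By (2),
$$\log(1+g_{0m})\le\frac{2L}{h}\Big(2\kappa^2h+2\kappa\sqrt{\varepsilon L}\Big).$$
Along the given chains the right side tends to $4\kappa^2L$. As $\kappa$ is arbitrary, $g_{0m}\to0$. Now (5) gives $\mathrm{dist}(y^n-x^n,\mathcal D(x^n))\to0$, and so $x\le y$. □

**Theorem 5.4.** *Let $\mathcal D$ be a continuous partial ordering with (S) or (H), and let $A\subseteq Y$ be compact. Every nondominated element $\bar y$ of $A$ for which $\mathcal D(\bar y)$ has a bounded base is a limit of uniformly nondominated elements of $A$.*

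*Proof.* Let $\ell\in Y^*$ satisfy $\ell(d)\ge\|d\|$ on $\mathcal D(\bar y)$. Then for all $v\in Y$,
$$\ell(v)\ge\|v\|-(1+\|\ell\|_*)\,\mathrm{dist}(v,\mathcal D(\bar y)).$$
By (1) we can shrink the ball $U$ around $\bar y$ from Lemma 5.3 so that, for all small $\varepsilon$,
$$x\in U,\ x\prec_\varepsilon y\quad\Rightarrow\quad\ell(y-x)\ge\tfrac12\|y-x\|>0.\tag{6}$$
Thus $\varepsilon$-chains in $U$ have length at most $2\|\ell\|_*\,\mathrm{diam}\,U$.

Let $S_\varepsilon$ be the set of initial points of $\varepsilon$-chains in $A\cap U$ which end at $\bar y$. Let $y_\varepsilon$ minimize $\ell$ on the nonempty compact set $\mathrm{cl}\,S_\varepsilon$.

No $x\in A\cap U$ satisfies $x\prec_\varepsilon y_\varepsilon$. Otherwise, since the inequality is strict, $x\prec_\varepsilon y'$ would hold for some $y'\in S_\varepsilon$. Then $x\in S_\varepsilon$, while $\ell(x)<\ell(y_\varepsilon)$ by (6).

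By Lemma 5.3, every cluster point $x\in A$ of $y_\varepsilon$ as $\varepsilon\to0$ satisfies $x\le\bar y$, and so equals $\bar y$. Hence $y_\varepsilon\to\bar y$.

On the compact set $A\setminus\mathrm{int}\,U$, the continuous function $a\mapsto\mathrm{dist}(\bar y-a,\mathcal D(a))$ is bounded below by some $\mu>0$. For small $\varepsilon$ we therefore have, on this set,
$$\mathrm{dist}(y_\varepsilon-a,\mathcal D(a))\ge\mu/2\ge\varepsilon\|y_\varepsilon-a\|.$$
So $y_\varepsilon$ is uniformly nondominated with $c=\varepsilon$. □

By Lemma 5.2(ii), in finite dimensions the approximating points are both nondominated and properly minimal. In particular, the theorem applies to both maps of Example 4.3.

Transitivity cannot be omitted. For $\mathcal D(y)=\{d\in\mathbb R^2\mid|d_2|\le\exp(y_1)d_1\}$, all points of the graph of $\exp$ over $[0,1]$ are nondominated. Only the left endpoint can be minimal or uniformly nondominated.

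### 5.2 The exponent 1/2

We show that the exponent in (H) cannot be lowered. The construction uses a Weierstrass curve whose scales share finitely many coordinates, as in Assouad's embedding [2], and a variant of the extension argument for monotone sets of Debrunner and Flor [5]. We need the following case of a theorem of Naor and Oleszkiewicz [15, Theorem 1.2]. For $p\ge2$, finitely many points $u_j$ of a Euclidean space, probability weights $\lambda_j$ and $\bar u=\sum_j\lambda_ju_j$,
$$2\sum_j\lambda_j\|u_j-\bar u\|^p\le\sum_{j,k}\lambda_j\lambda_k\|u_j-u_k\|^p.\tag{7}$$

**Theorem 5.5.** *For every $\theta\in(0,1/2)$ there are $n\in\mathbb N$, a ray-valued continuous partial ordering $\mathcal D$ of $\mathbb R^n$ which is locally Hölder with exponent $\theta$, and a compact arc $A$ with the following properties. All points of $A$ are nondominated. With the possible exception of one endpoint, none of them is uniformly nondominated or lies in $\mathrm{mBe}(A,\mathcal D)\cup\mathrm{ndBo}(A,\mathcal D)$.*

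*Proof.* Choose $\alpha\in[3/4,1)$ with $\alpha/(1+\alpha)\ge\theta$, and put $p:=2+1/\alpha$. We regard $\mathbb C^N$ as a real Euclidean space, so that $\langle iz,z\rangle=0$. Its unit vectors are $e_0,\dots,e_{N-1}$, and $N$ is chosen below.

*Step 1: the curve.* For $a\in[0,1]$ put
$$u(a):=\sum_{k\ge0}2^{-\alpha k}\exp(i2^ka)\,e_{k\bmod N},\qquad\gamma(a):=\int_0^au,\qquad f(a):=i(\gamma(a)-au(a)).$$
We claim that, for suitable $N$ and $c>0$ and all $0\le a<b\le1$,
$$\langle f(b)-f(a),u(b)-u(a)\rangle\ge c\|u(b)-u(a)\|^p>0.\tag{8}$$

Let $h:=b-a$ and $R:=\int_a^bu-\frac h2(u(a)+u(b))$. Then
$$f(b)-f(a)=iR-\tfrac{a+b}2\,i\,(u(b)-u(a)),$$
so the left side of (8) equals $\langle iR,u(b)-u(a)\rangle$. Put
$$\xi_k:=2^{k-1}h,\qquad\beta(\xi):=\frac{\sin\xi}{\xi}-\cos\xi=\frac1\xi\int_0^\xi t\sin t\,dt,$$
and let $\zeta_k:=\exp(i2^{k-1}(a+b))\,e_{k\bmod N}$. Direct calculation gives
$$u(b)-u(a)=2i\Big(\frac h2\Big)^\alpha\sum_k\xi_k^{-\alpha}\sin(\xi_k)\,\zeta_k,\qquad R=h\Big(\frac h2\Big)^\alpha\sum_k\xi_k^{-\alpha}\beta(\xi_k)\,\zeta_k.$$
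Hence the left side of (8) is $2h(h/2)^{2\alpha}(\Sigma_0+\Sigma_1)$, where
$$\Sigma_0:=\sum_k\xi_k^{-2\alpha}\beta(\xi_k)\sin\xi_k$$
and $\Sigma_1$ collects the mixed terms. A mixed term with indices $k\ne l$ vanishes unless $|k-l|\ge N$.

Choose $k_0$ with $\xi_{k_0}\in(\pi/4,\pi/2]$. The function $\beta(\xi)\sin\xi$ is nonnegative on $(0,\pi]$ and at least $-1/2$ everywhere. It is increasing on $(0,\pi/2]$ and exceeds $1/8$ at $\pi/4$. Since $\sum_{j\ge2}4^{-\alpha j}<1/5$, we get
$$\Sigma_0\ge\xi_{k_0}^{-2\alpha}\Big(\frac18-\frac1{10}\Big)\ge\frac1{100}.$$

Both $|\beta(\xi)|$ and $|\sin\xi|$ are at most $2\min\{\xi,1\}$. So the $k$-th coefficients in the two series are at most $C2^{-(1-\alpha)|k-k_0|}$ in modulus, with an absolute constant $C$. It follows that $|\Sigma_1|\le1/200$ for a large $N$ independent of $a$ and $b$. It also follows that $\|u(b)-u(a)\|\le C'h^\alpha$. As $\alpha p=1+2\alpha$, this proves (8).

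*Step 2: filling the space with lines.* By Zorn's lemma there is a maximal set $G\subseteq\mathbb C^N\times\mathbb C^N$ which contains all pairs $(u(a),f(a))$ and satisfies
$$\langle f-f',u-u'\rangle\ge c\|u-u'\|^p\qquad\text{for all }(u,f),(u',f')\in G.\tag{9}$$
To $(u,f)\in G$ assign the line $\{(s,su-if)\mid s\in\mathbb R\}$ in $Y:=\mathbb R\times\mathbb C^N$. We claim that every point $(s,x)$ lies on such a line, that is, $(u,i(x-su))\in G$ for some $u$.

Index the elements of $G$ as $(u_j,f_j)$, and put $\tilde f_j:=f_j-i(x-su_j)$. The pairs $(u_j,\tilde f_j)$ also satisfy (9). By maximality it suffices to find $u$ with
$$F_j(u):=\langle\tilde f_j,u_j-u\rangle-c\|u_j-u\|^p\ge0\qquad\text{for all }j.$$
The functions $F_j$ are concave and the sets $\{F_j\ge0\}$ are compact, so we need only treat finitely many indices. For probability weights $\lambda_j$ and $\bar u=\sum_j\lambda_ju_j$, inequalities (9) and (7) give
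$$\sum_j\lambda_j\langle\tilde f_j,u_j-\bar u\rangle=\frac12\sum_{j,k}\lambda_j\lambda_k\langle\tilde f_j-\tilde f_k,u_j-u_k\rangle\ge c\sum_j\lambda_j\|u_j-\bar u\|^p.$$
Thus $\sum_j\lambda_jF_j(\bar u)\ge0$. The minimax theorem, applied on the convex hull of these $u_j$, yields the required $u$.

*Step 3: the ordering.* If $(s,x)$ and $(s',x')$ lie on the lines of $(u,f)$ and $(u',f')$, then
$$f-f'=i(x-x')-is(u-u')-i(s-s')u'.$$
Inserting this into (9) gives
$$c\|u-u'\|^{p-1}\le\|x-x'\|+|s-s'|\,\|u'\|.$$
So $V(s,x):=u$ is well defined and constant on each line. It is locally bounded, and hence locally Hölder with exponent $1/(p-1)=\alpha/(1+\alpha)\ge\theta$. The map $\mathcal D(y):=\mathbb R_+(1,V(y))$ satisfies (3) and $\mathrm{ex}(y,y')\le\|V(y)-V(y')\|$. It therefore has the stated regularity.

Let $A:=\{(a,\gamma(a))\mid a\in[0,1]\}$. The line of $(u(a),f(a))$ is the tangent of $A$ at $y=(a,\gamma(a))$, so $V(y)=u(a)$. By (8), $u$ is injective. Comparable points have the same value of $V$, so all points of $A$ are nondominated.

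For $a>0$, the vector $d:=(1,u(a))\in\mathcal D(y)$ satisfies $-d\in T(A,y)$ and $y-d\le y$. Thus $y\notin\mathrm{mBe}(A,\mathcal D)\cup\mathrm{ndBo}(A,\mathcal D)$. By Lemma 5.2(ii), $y$ is not uniformly nondominated. □

For $\theta=1/3$ there is an explicit example in $\mathbb R^3$.

**Example 5.6.** Put
$$\tau(y):=\sqrt[3]{y_1^3-3y_1y_2+3y_3},\qquad v(y):=\big(1,\ y_1-\tau(y),\ y_2-\tau(y)(y_1-\tau(y))\big).$$
Expanding the radicand gives $\tau(y+sv(y))=\tau(y)+s$, and hence $v(y+sv(y))=v(y)$. So $\mathcal D(y):=\mathbb R_+v(y)$ is a continuous partial ordering which is locally Hölder with exponent $1/3$.

On the twisted cubic $A=\{(a,a^2/2,a^3/6)\mid a\in[0,1]\}$ we have $\tau=0$. There $v=(1,a,a^2/2)$ is the tangent vector. The conclusions of Theorem 5.5 follow as in Step 3.

Theorems 5.4 and 5.5 do not decide the borderline case $\theta=1/2$, nor the critical exponent in a fixed dimension. We also do not know whether the exponent in Theorem 3.1(c) is optimal.
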